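\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\cm}{cm}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Conic Frame Bounds, Sign Changes,\\ and Redundancy Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A frame is conic if every vector is a non-negative combination of its elements. We study how well conditioned a conic frame one can obtain by changing signs. For every frame, the lower conic frame bound after random sign changes has the same distribution function, up to a factor of two, as the ordinary lower frame bound of a random half of the frame. For incoherent unit norm tight frames of redundancy $\alpha>2$, including equiangular ones, this gives the asymptotic bound $\alpha/2-\sqrt{\alpha-1}$ and a cosine measure of the optimal order $n^{-1/2}$. We construct incoherent tight frames for which no choice of signs improves this frame bound. For $\alpha\le2$, every choice of signs leaves these frames with cosine measure $o(n^{-1/2})$.
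\end{abstract}

\section{Introduction}

A redundant frame offers many expansions of the same vector, and this freedom can be spent on making all coefficients non-negative. Frames for which this is always possible are called conic frames or positive spanning sets. To use one, we need more than the existence of the expansions. In signal representation the coefficients must not be large. In derivative-free optimization the cosine measure must not be small.

Forstater and Strohmer~\cite{FS} proposed to produce conic frames by changing the signs of the vectors of a given frame. This preserves the size, the frame bounds and the coherence. They deduced from Wendel's theorem that random signs work for a full spark frame in $\R^n$ once it has somewhat more than $2n$ vectors. That argument gives no information about the coefficients or the cosine measure, and their estimates of the cosine measure concern Gaussian frames. It leaves open how good a conic frame the signs alone can produce from a prescribed frame, for instance from an equiangular tight frame.

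We answer this with three results.
\begin{enumerate}
\item For an arbitrary frame, random sign changes have the same effect on the conic frame bounds as random erasures have on the ordinary ones. The tail probabilities agree up to a factor of two, at every level and in every dimension (Theorem~\ref{thm:wendel}).
\item For incoherent unit norm tight frames of redundancy $\alpha>2$, random signs give a lower conic frame bound of at least $\alpha/2-\sqrt{\alpha-1}-o(1)$ and a cosine measure of order $n^{-1/2}$ (Theorem~\ref{thm:above}).
\item This frame bound is the best possible guarantee even if all $2^m$ signings of the $m$ vectors may be searched. For $\alpha\le2$, the best signing can have cosine measure $o(n^{-1/2})$ (Theorem~\ref{thm:below}).
\end{enumerate}
So, among incoherent unit norm tight frames, sign changes guarantee a cosine measure of optimal order if and only if the limiting redundancy exceeds two.

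Section~\ref{sec:background} introduces conic frame bounds and discusses earlier work. Section~\ref{sec:wendel} proves the comparison with erasures, and Section~\ref{sec:above} applies it to incoherent frames. Section~\ref{sec:below} treats the best choice of signs. It also shows that localized frames need only redundancy greater than one. A random matrix estimate is proved in the appendix.

\section{Mathematical Background}\label{sec:background}

\subsection{Frames}

We identify vectors $f_1,\dots,f_m\in\R^n$ with the matrix $F=[f_1,\dots,f_m]$, and call $m/n$ its redundancy. For $T\subseteq[m]$, let $F_T=(f_i)_{i\in T}$. Its optimal frame bounds $A(F_T)$ and $B(F_T)$ are the smallest and largest eigenvalues of $\sum_{i\in T}f_if_i^\top$. For $\sigma\in\{\pm1\}^m$, let $F_\sigma=[\sigma_1f_1,\dots,\sigma_mf_m]$. In all probability statements, $\sigma$ and $T$ are uniformly distributed over their $2^m$ possible values.

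A frame is Parseval if $FF^\top=I$. It is a unit norm tight frame if all $\|f_i\|=1$ and $FF^\top=(m/n)I$. Its coherence is then $\mu=\max_{i\ne j}|\ip{f_i}{f_j}|$.

\begin{definition}[Incoherence]
A sequence of unit norm tight frames with $n\to\infty$ is \emph{incoherent} if
\begin{equation}\label{eq:incoherent}
\frac{\log(1/\mu)}{\sqrt{\log m}}\longrightarrow\infty .
\end{equation}
\end{definition}

Any bound $\mu\le m^{-c}$ with fixed $c>0$ suffices. A real equiangular tight frame (ETF) has $\mu\le n^{-1/2}$ and $m\le n(n+1)/2$, so every sequence of ETFs with $n\to\infty$ is incoherent.

\subsection{Conic Frame Bounds and the Cosine Measure}

The cosine measure of a family of unit vectors is $\cm F=\min_{\|x\|=1}\max_i\ip{f_i}{x}$. We study it through a one-sided version of the frame inequality. Write $t_+=\max(t,0)$.

\begin{definition}[Conic frame bounds]
The lower and upper conic frame bounds of $F$ are
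\[
A_+(F)=\min_{\|x\|=1}\sum_{i=1}^m\ip{f_i}{x}_+^2,
\qquad
B_+(F)=\max_{\|x\|=1}\sum_{i=1}^m\ip{f_i}{x}_+^2 .
\]
\end{definition}

\begin{lemma}\label{lem:dual}
Let $a>0$. Then $A_+(F)\ge a$ if and only if every $y\in\R^n$ has an expansion $y=Fc$ with $c\ge0$ and $\|c\|^2\le\|y\|^2/a$. If this holds and the $f_i$ are unit vectors, then $\cm F\ge\sqrt{a/m}$.
\end{lemma}

\begin{proof}
The compact convex set $\{Fc:c\ge0,\ \|c\|\le1\}$ has support function $x\mapsto\|(F^\top x)_+\|$. It therefore contains the centered ball of radius $\sqrt a$ exactly when $A_+(F)\ge a$. For the last assertion, the largest of the $m$ numbers $\ip{f_i}{x}_+^2$ is at least their average.
\end{proof}

The same support function shows that $B_+(F)=\max\{\|Fc\|^2:c\ge0,\ \|c\|\le1\}$. By Farkas' lemma, $F$ is conic exactly when $A_+(F)>0$.

\subsection{Previous Work on Sign Changes and Conic Frames}

The qualitative theory of positive spanning sets goes back to Davis~\cite{Davis}; see~\cite{MHLM} for a recent frame-theoretic treatment. Any $O(n)$ unit vectors have cosine measure $O(n^{-1/2})$, by the volume estimates of Carl and Pajor~\cite{CP}. Sets attaining this order give the optimal order in the standard complexity bound for direct search~\cite{DVZ}.

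Wendel's theorem~\cite{Wendel} gives the probability that $A_+(F_\sigma)>0$ for a full spark frame~\cite{FS}. Lower bounds of the kind we seek follow from Gordon's inequality for Gaussian frames~\cite{Gordon}, and from the universality results of Oymak and Tropp for matrices with independent entries~\cite{OT}. Those models contain $mn$ random variables, whereas $F_\sigma$ contains $m$ random bits. Dudeja, Sen and Lu~\cite{DSL} proved universality for randomly signed incoherent frames. Their results concern convex estimators of a random signal, while $A_+$ is a non-convex minimum over all directions.

Random subframes have been studied separately. Haikin, Zamir and Gavish~\cite{HZG} conjectured that random subframes of ETFs have MANOVA spectra, and Kunisky~\cite{Kunisky} proved the convergence of the empirical spectral distribution.

Our link between the two subjects uses two classical counting ideas. One is the comparison of random orientations with random deletions, due to McDiarmid~\cite{McDiarmid} and closely related to lopsided sets~\cite{Lawrence} and the reverse Sauer inequality~\cite{BR,KM}. The other is Warren's method of counting the components left after removing hypersurfaces~\cite{Warren}. What we add is the observation that, for the sets describing frame bounds, the resulting lower and upper estimates differ by at most a factor of two.

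\section{A Quantitative Form of Wendel's Theorem}\label{sec:wendel}

\subsection{Sign Changes and Erasures}

\begin{theorem}\label{thm:wendel}
For every $F\in\R^{n\times m}$ and every $\lambda>0$,
\begin{align}
\Pp\{A(F_T)<\lambda\}&\le\Pp\{A_+(F_\sigma)<\lambda\}\le2\,\Pp\{A(F_T)<\lambda\},\label{eq:lower}\\
\Pp\{B(F_T)>\lambda\}&\le\Pp\{B_+(F_\sigma)>\lambda\}\le2\,\Pp\{B(F_T)>\lambda\}.\label{eq:upper}
\end{align}
\end{theorem}

The factor two cannot be reduced. If $n=1$ and all $f_i=1$, the right inequality in~\eqref{eq:lower} is an equality for $\lambda\le m/2$.

The proof rests on a count of orthants. Let $\R^J$ be the space of vectors supported in $J\subseteq[m]$, and let $b_0$ denote the number of connected components.

\begin{lemma}\label{lem:count}
Let $U\subseteq\R^m$ be open. Let $N(U)$ be the number of open orthants that meet $U$, and let $S(U)$ be the number of $J\subseteq[m]$ with $U\cap\R^J\ne\emptyset$. Then
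\[
S(U)\le N(U)\le\sum_{J\subseteq[m]}b_0(U\cap\R^J).
\]
\end{lemma}

\begin{proof}
We prove the left inequality by induction on $m$, the case $m=0$ being trivial. Let $U'$ be the projection of $U$ onto the first $m-1$ coordinates, and let $U''=U\cap\{v_m=0\}$. Both are open in $\R^{m-1}$, and $U''\subseteq U'$. Sorting the sets $J$ according to whether they contain $m$ gives $S(U)=S(U')+S(U'')$. Since $U$ is open, an orthant meeting $U'$ has at least one extension meeting $U$, and an orthant meeting $U''$ has two. Hence $N(U)\ge N(U')+N(U'')$, which completes the induction.

For the right inequality, we first show that
\begin{equation}\label{eq:cut}
b_0(V\setminus\Pi)\le b_0(V)+b_0(V\cap\Pi)
\end{equation}
for every open set $V$ and hyperplane $\Pi$. Form a multigraph whose vertices are the components of $V\setminus\Pi$ and whose edges are the components of $V\cap\Pi$. A small ball around a point of an edge has its two open halves in two vertices. These vertices are locally constant along the edge, hence constant, and we take them as its endpoints. For each component of the multigraph, the union of its vertices and edges is open. These unions partition $V$, so there are at most $b_0(V)$ of them. A multigraph has at most as many vertices as components and edges together. This proves~\eqref{eq:cut}.

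Now let $\Pi_i=\{v_i=0\}$. Induction on $j$, simultaneously for all $m$ and $U$, gives
\[
b_0\Bigl(U\setminus\bigcup_{i\le j}\Pi_i\Bigr)\le\sum_{I\subseteq[j]}b_0\Bigl(U\cap\bigcap_{i\in I}\Pi_i\Bigr).
\]
Indeed, apply~\eqref{eq:cut} to $V=U\setminus\bigcup_{i<j}\Pi_i$ and $\Pi_j$, and use the induction hypothesis for $U$ and $U\cap\Pi_j$. For $j=m$ the left side is at least $N(U)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wendel}]
The set where a real quadratic form is negative has at most two components. In suitable coordinates $(a,b,c)$ it is $\{\|b\|<\|a\|\}$, and shrinking $b$ and $c$ to zero retracts it onto $\{a\ne0\}$.

Consider the open set
\[
U=\{v\in\R^m:\ \|F^\top x-v\|^2<\lambda\|x\|^2\text{ for some }x\in\R^n\}.
\]
Each section $U\cap\R^J$ is a linear image of the set where a quadratic form on $\R^n\times\R^J$ is negative. Thus $b_0(U\cap\R^J)\le2$, and Lemma~\ref{lem:count} gives
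\begin{equation}\label{eq:sandwich}
S(U)\le N(U)\le2S(U).
\end{equation}

The squared distance from $F^\top x$ to the orthant with signs $-\sigma$ is $\sum_i\ip{\sigma_if_i}{x}_+^2$. So $U$ meets this orthant exactly when $A_+(F_\sigma)<\lambda$. The squared distance from $F^\top x$ to $\R^{[m]\setminus T}$ is $\sum_{i\in T}\ip{f_i}{x}^2$. So $U$ meets this subspace exactly when $A(F_T)<\lambda$. Dividing~\eqref{eq:sandwich} by $2^m$ proves~\eqref{eq:lower}.

For~\eqref{eq:upper}, use $U=\{c:\|Fc\|^2>\lambda\|c\|^2\}$, which also satisfies~\eqref{eq:sandwich}. It meets the orthant with signs $\sigma$ exactly when $B_+(F_\sigma)>\lambda$, and it meets $\R^T$ exactly when $B(F_T)>\lambda$.
\end{proof}

\subsection{First Consequences}

Letting $\lambda\downarrow0$ shows that the probability that $F_\sigma$ fails to be conic is within a factor of two of the probability that $F_T$ fails to span. No full spark assumption is needed. For $\lambda>0$, any eigenvalue estimate for random subframes becomes an estimate for conic frames. We give two examples.

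\begin{corollary}
For every unit norm tight frame of redundancy $\alpha$ and every $\delta\in(0,1)$, with probability at least $1-2ne^{-\delta^2\alpha/4}$,
\[
A_+(F_\sigma)\ge(1-\delta)\frac\alpha2,
\qquad
\cm F_\sigma\ge\sqrt{\frac{1-\delta}{2n}} .
\]
\end{corollary}

\begin{proof}
The matrix Chernoff inequality~\cite{Tropp} states that a sum of independent positive semidefinite $n\times n$ matrices of norm at most one, with mean $aI$, has an eigenvalue below $(1-\delta)a$ with probability at most $ne^{-\delta^2a/2}$. Take $a=\alpha/2$ and apply~\eqref{eq:lower} and Lemma~\ref{lem:dual}.
\end{proof}

The second example reaches down to the window $m-2n\asymp\sqrt n$ in which Wendel's transition takes place.

\begin{corollary}
There is an absolute constant $c>0$ with the following property. If $m=2n+k$, $k\ge1$, and the entries of $F$ are independent and uniform on $\{\pm n^{-1/2}\}$, then
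\[
\Pp\Bigl\{\cm F<\frac{ck}{m\sqrt n}\Bigr\}\le6e^{-ck^2/m}.
\]
\end{corollary}

\begin{proof}
By Rudelson and Vershynin~\cite{RV}, an $N\times n$ matrix of independent signs, $N\ge n$, has least singular value at most $\varepsilon(\sqrt N-\sqrt{n-1})$ with probability at most $(C\varepsilon)^{N-n+1}+e^{-c'N}$, where $C,c'>0$ are absolute. Take $\varepsilon=1/(2C)$ and $N=|T|$. Except with probability $e^{-k^2/(8m)}$, we have $N\ge n+k/4\ge m/4$, and then $\sqrt N-\sqrt{n-1}\ge k/(8\sqrt m)$. Hence
\[
\Pp\Bigl\{A(F_T)<\frac{\varepsilon^2k^2}{64mn}\Bigr\}\le e^{-k^2/(8m)}+2^{-k/4}+e^{-c'm/4}.
\]
Since $F_\sigma$ has the same law as $F$, the claim follows from~\eqref{eq:lower} and Lemma~\ref{lem:dual}.
\end{proof}

\section{The Cosine Measure of Incoherent Tight Frames}\label{sec:above}

We now turn to deterministic frames whose redundancy may stay bounded. Define
\[
r(\alpha)=
\begin{cases}
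0,&1<\alpha\le2,\\[2pt]
\dfrac12-\dfrac{\sqrt{\alpha-1}}{\alpha},&\alpha>2.
\end{cases}
\]

\begin{theorem}[Random signs above redundancy two]\label{thm:above}
Consider an incoherent sequence of unit norm tight frames with $\liminf m/n\ge\alpha>2$. For every $\varepsilon\in(0,r(\alpha))$, with probability tending to one,
\[
A_+(F_\sigma)\ge(r(\alpha)-\varepsilon)\frac mn,
\qquad
\cm F_\sigma\ge\sqrt{\frac{r(\alpha)-\varepsilon}{n}} .
\]
If the frames are ETFs and $m/n\to\alpha$, then in probability
\[
A_+(F_\sigma)\longrightarrow\frac\alpha2-\sqrt{\alpha-1},
\qquad
B_+(F_\sigma)\longrightarrow\frac\alpha2+\sqrt{\alpha-1}.
\]
\end{theorem}

Random signs need some condition on the coherence. A frame consisting of $\alpha$ copies of an orthonormal basis becomes conic only with probability $(1-2^{1-\alpha})^n$.

Convergence of the spectral distribution of $F_T$ does not exclude a few small eigenvalues. We therefore need the following lemma, which is proved in Appendix~\ref{app}.

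\begin{lemma}\label{lem:edge}
Fix $0<\beta<1/2$ and $\lambda<1/2-\sqrt{\beta(1-\beta)}$. Consider Parseval frames $F$ with $m\to\infty$ and $\|f_i\|^2\le\beta$, for which $\mu=\max_{i\ne j}|\ip{f_i}{f_j}|$ satisfies~\eqref{eq:incoherent}. Then $\Pp\{A(F_T)<\lambda\}\to0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:above}]
Apply Lemma~\ref{lem:edge} to $\sqrt{n/m}\,F$, with $\lambda=r(\alpha)-\varepsilon$ and $\beta$ slightly larger than $1/\alpha$. The right inequality in~\eqref{eq:lower} and Lemma~\ref{lem:dual} give the first assertion.

For ETFs with $m/n\to\alpha$, Kunisky~\cite[Theorem~1.9 and the remarks after it]{Kunisky} shows that the empirical spectral distribution of $(n/m)F_T^\top F_T$, padded with zeros to size $m$, converges in probability to a law with positive density on $(r(\alpha),1-r(\alpha))$. Hence $(n/m)A(F_T)<r(\alpha)+\varepsilon$ with probability tending to one. The left inequality in~\eqref{eq:lower} transfers this to $A_+(F_\sigma)$. Finally, $A_++B_+=m/n$ for a unit norm tight frame, because $t_+^2+(-t)_+^2=t^2$.
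\end{proof}

\section{Maximization over All Sign Changes}\label{sec:below}

Every unit norm tight frame with $m>n$ has a conic signing. The projection onto its kernel has positive diagonal, so the kernel contains a vector without zero entries, and the signs of that vector work~\cite{Davis}. One might therefore expect carefully chosen signs to improve on Theorem~\ref{thm:above} and to remove the threshold at two. In general they do neither.

\begin{theorem}[Optimality of random signs]\label{thm:below}
For every $\alpha>1$ there is an incoherent sequence of unit norm tight frames with $m/n\to\alpha$ and
\[
\max_\sigma A_+(F_\sigma)\longrightarrow\alpha\,r(\alpha).
\]
If $\alpha\le2$, the sequence also satisfies $\sqrt n\,\max_\sigma\cm F_\sigma\to0$.
\end{theorem}

We first build a small principal block of the Gram matrix that obstructs every signing. We then complete it to a tight frame.

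\subsection{A Block That Obstructs Every Signing}

\begin{lemma}\label{lem:core}
Let $\beta\in(0,1)$ and $\delta>0$. Put $\nu=0$ if $\beta\ge1/2$, and $\nu=r(1/\beta)+\delta$ otherwise. There is a constant $C$ such that, for infinitely many $k$, there is a symmetric $M\times M$ matrix $K$ with $k\le M\le k^C$ and the following properties.
\begin{enumerate}
\item $0\prec K\preceq I$, all diagonal entries equal $\beta$, and all other entries are at most $C/k$ in absolute value.
\item For every $\sigma\in\{\pm1\}^M$ there is a unit vector $v$ with
\[
\sum_i(\sigma_iv_i)_+^2\le\nu,
\qquad
\ip{K^{-1}v}{v}\le1+\delta .
\]
\end{enumerate}
\end{lemma}

The vectors $v$ are grown on trees inside a graph of large girth, in the spirit of the Alon--Boppana bound~\cite{Nilli}.

\begin{proof}
The case $\beta=1/2$ follows from the case of a slightly larger $\beta_1$ and a smaller $\delta$, by multiplying $K$ by $1/(2\beta_1)$. So assume $\beta\ne1/2$.

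\medskip\noindent\textbf{Step 1: parameters.}
For $\theta\in[1/2,1]$ write $\Theta=\theta^2+(1-\theta)^2$. We choose $\theta$ so that
\begin{equation}\label{eq:theta}
2(1-\beta)\Theta<1,
\qquad
(1-\theta)^2/\Theta\le\nu .
\end{equation}
If $\beta>1/2$, take $\theta=1$. If $\beta<1/2$, take $\theta$ slightly below $\frac12\bigl(1+\sqrt{\beta/(1-\beta)}\bigr)$. At that value the two left sides in~\eqref{eq:theta} equal $1$ and $r(1/\beta)$.

Choose a rational $\eta\in(1-\beta,1)$, and $\gamma\in(0,1/4)$ and $\rho<1$, with $2\eta\Theta<(1-\gamma)\rho$. Put $\varepsilon=(\beta+\eta-1)/2$. Choose positive integers $q$ and $L$ with
\[
\Bigl(1-\tfrac18(1-\sqrt\eta)^2\Bigr)^q\le\varepsilon,
\qquad
q\rho^L\le\varepsilon\delta .
\]
These constants are now fixed. Let $k$ be large, with $d=\eta k$ an integer.

\medskip\noindent\textbf{Step 2: a signed graph.}
Let $g=4(L+q+2)$. By Erd\H{o}s and Sachs~\cite{ES}, there is a $dk$-regular graph of girth at least $g$ on at most $4(dk)^g$ vertices. Pass to its bipartite double cover. Split each left vertex into $k$ vertices of degree $d$, called \emph{sites}. Split each right vertex into $d$ vertices of degree $k$, called \emph{checks}. Neither operation decreases the girth. There are $M$ sites and $\eta M$ checks, with $k\le M\le k^C$.

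Marcus, Spielman and Srivastava~\cite{MSS} proved that every $(d,k)$-biregular bipartite graph has an edge signing whose adjacency matrix has norm at most $\sqrt{d-1}+\sqrt{k-1}$. Let $H\in\R^{\eta M\times M}$ be the resulting signed matrix of checks against sites. Then $\|H\|^2\le4k$.

\medskip\noindent\textbf{Step 3: the matrix $K$.}
Put $K_0=(I-H^\top H/(4k))^q$. Then
\begin{equation}\label{eq:K0}
0\preceq K_0\preceq I,
\qquad
I-K_0\preceq\frac{q}{4k}H^\top H .
\end{equation}
Its entries are sums over walks of length at most $2q$, and balls of radius $2q$ are trees. A closed walk in a tree uses each edge an even number of times. Hence $K_0$ has a constant diagonal, say $\beta_0$. A walk of length $2l$ between distinct sites makes at most $l-1$ steps away from its endpoint, and each step towards the endpoint is forced. There are thus at most $4^lk^{l-1}$ such walks, and the off-diagonal entries of $K_0$ are at most $2^q/k$ in absolute value.

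To estimate $\beta_0$, use
\[
M\beta_0=(1-\eta)M+\tr\bigl(I-HH^\top/(4k)\bigr)^q .
\]
The diagonal entries in the last trace can be computed on the unsigned infinite biregular tree. Root this tree at a check. Its operator from checks to sites is a sum $B_1+B_2$, where $B_1$ gives each site the value of its parent and $B_2$ gives it the sum of the values of its children. We have $\sqrt{k-1}\,\|y\|\le\|B_1y\|\le\sqrt k\,\|y\|$ and $\|B_2\|\le\sqrt{d-1}$. So the tree version of $HH^\top$ has spectrum in $[k(1-\sqrt\eta)^2/2,\,4k]$. By the choice of $q$,
\[
\beta_0\le1-\eta+\varepsilon=\beta-\varepsilon .
\]
Set $K=tI+(1-t)K_0$, where $t=(\beta-\beta_0)/(1-\beta_0)\in[\varepsilon,1)$. Property~1 holds. Since $K\succeq\varepsilon I$, \eqref{eq:K0} gives
\begin{equation}\label{eq:Kinv}
K^{-1}-I\preceq\frac{q}{4k\varepsilon}H^\top H .
\end{equation}

\medskip\noindent\textbf{Step 4: the vector $v$.}
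Fix $\sigma$ and replace $H$ by $-H\diag(\sigma)$. It now suffices to find $v$ with a small negative part and with $\|Hv\|$ small, since we can multiply $v$ by $-\diag(\sigma)$ at the end.

Call a check \emph{balanced} if its row sum is at most $\gamma k$ in absolute value. Since $\|H\mathbf1\|^2\le4kM$, at most $4M/(\gamma^2k)$ checks are unbalanced. After any one entry is removed, a balanced row still has at least $\ell=\lceil(1-\gamma)k/2\rceil-1$ entries of each sign. For large $k$, we have $\ell\ge k/4$ and $d\Theta/\ell\le\rho$.

Choose a root site and give it the value $1$ and depth $0$. The ball of radius $2L+1$ around it is a tree. Suppose that a site $j$ of depth less than $L$ has a value $x\ne0$. For each balanced check $c$ that is a child of $j$, assign values to $2\ell$ children of $c$, which have the next depth:
\begin{itemize}
\item give $\theta|x|/\ell$ to $\ell$ sites whose entry in row $c$ has the sign opposite to $H_{cj}x$;
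\item give $-(1-\theta)|x|/\ell$ to $\ell$ sites whose entry has the same sign as $H_{cj}x$.
\end{itemize}
All remaining sites get the value zero. Then $(Hv)_c=0$ at every check so treated. In each group of $2\ell$ values, the negative ones carry the fraction $(1-\theta)^2/\Theta$ of the sum of squares. Thus
\[
\|v\|\ge1,
\qquad
\|(-v)_+\|^2\le\nu\|v\|^2 .
\]
The values at depth $h$ are at most $\ell^{-h}$ in absolute value, and their squares sum to at most $\rho^h$.

Two kinds of checks contribute to $\|Hv\|^2$. The children of sites of depth $L$ contribute at most $k\rho^L$ in total. An unbalanced check at distance $2h+1$ from the root, with $h<L$, contributes at most $\ell^{-2h}$. Each check is at that distance from at most $k^{2h+1}$ sites. Averaging over the $M$ roots, we find one with
\[
\|Hv\|^2\le k\rho^L+\sum_{h<L}\frac{4}{\gamma^2}\Bigl(\frac k\ell\Bigr)^{2h}
\le k\rho^L+\frac{16^L}{\gamma^2}.
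\]
Normalize $v$ and undo the sign change. By~\eqref{eq:Kinv} and the choice of $L$, property~2 holds for large $k$.
\end{proof}

\subsection{Completion to a Tight Frame}

We complete $K$ to a projection by a Naimark dilation. To control the cosine measure, the added coordinates of the obstructing vector must be uniformly small. A Khintchine inequality for Walsh functions provides this.

\begin{proof}[Proof of Theorem~\ref{thm:below}]
Let $\beta=1/\alpha$, fix $\delta>0$, and take $K$ from Lemma~\ref{lem:core} with $k$ large.

\medskip\noindent\textbf{Step 1: bounded functions with prescribed coefficients.}
Choose $s$ with $M<2^s\le2M$. Let $\Gamma=\mathbb F_2^{4s}$ and $M'=|\Gamma|$. Let $\Lambda$ be a group of $2^{2s}$ characters of $\Gamma$, identified with $\mathbb F_{2^s}\times\mathbb F_{2^s}$. Choose distinct $\chi_1,\dots,\chi_M\in\Lambda$ of the form $(x,x^3)$, as in the BCH code. If $x\ne y$, then $x+y$ and $x^3+y^3$ determine $\{x,y\}$. So a product of four of the $\chi_i$ is trivial only if they pair up.

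For $\psi=\sum_it_i\chi_i$ and the uniform measure on $\Gamma$, it follows that $\E\psi^4\le3\|t\|^4$. H\"older's inequality then gives $\E|\psi|\ge\|t\|/\sqrt3$. By the Hahn--Banach theorem, for every $b\in\R^M$ there is $\varphi:\Gamma\to\R$ with
\begin{equation}\label{eq:flat}
\E\,\varphi\chi_i=b_i\quad(1\le i\le M),
\qquad
\|\varphi\|_\infty\le\sqrt3\,\|b\| .
\end{equation}
After averaging over the cosets of the annihilator of $\Lambda$, we may assume that $\varphi$ lies in the span of $\Lambda$.

\medskip\noindent\textbf{Step 2: the frame.}
Put $m=M+M'$ and $n=\lfloor\beta m\rfloor$. Multiply $K$ by $n/(\beta m)$, so that its diagonal is $n/m$. For large $k$, property~2 still holds with $1+2\delta$ in place of $1+\delta$. Let $y_i$ be orthonormal eigenvectors of $K$, with eigenvalues $\kappa_i\in(0,1]$.

Choose a set $\Omega$ of $n-|\Lambda|$ characters outside $\Lambda$ such that
\begin{equation}\label{eq:omega}
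\Bigl|\sum_{\chi\in\Omega}\chi(a)\Bigr|\le|\Lambda|+2\sqrt{M'\log M'}
\qquad(0\ne a\in\Gamma).
\end{equation}
A uniformly random set works with positive probability. Indeed, each sum has mean at most $|\Lambda|$ in absolute value, and Hoeffding's inequality for sampling without replacement bounds each failure probability by $2/M'^2$.

Let $E\subseteq\R^M\oplus\R^\Gamma$ be spanned by the $n$ orthonormal vectors
\[
\Bigl(\sqrt{\kappa_i}\,y_i,\ \sqrt{1-\kappa_i}\,\frac{\chi_i}{\sqrt{M'}}\Bigr)\quad(i\le M),
\qquad
\Bigl(0,\frac{\chi}{\sqrt{M'}}\Bigr)\quad\bigl(\chi\in(\Omega\cup\Lambda)\setminus\{\chi_1,\dots,\chi_M\}\bigr).
\]
Let $P$ be the orthogonal projection onto $E$. Its upper left block is $K$. Its lower right block has a constant diagonal, which equals $n/m$ because $\tr P=n$. Therefore the vectors $f_i=\sqrt{m/n}\,Pe_i$ form a unit norm tight frame for $E\cong\R^n$.

The entries in the two mixed blocks of $P$ are at most $\sqrt{M/M'}$ in absolute value. By~\eqref{eq:omega}, the off-diagonal entries in the lower right block are $O(\sqrt{\log M'/M'})$. Hence $\mu=O(1/k)$, while $m$ is at most a fixed power of $k$.

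\medskip\noindent\textbf{Step 3: the obstruction.}
Given $\sigma\in\{\pm1\}^m$, take $v$ from property~2 for its first $M$ signs. Put $b_i=\ip{v}{y_i}\sqrt{(1-\kappa_i)/\kappa_i}$. Then $\|b\|^2=\ip{(K^{-1}-I)v}{v}\le2\delta$. With $\varphi$ from~\eqref{eq:flat}, the vector
\[
z=\bigl(v,\ \varphi/\sqrt{M'}\bigr)
\]
belongs to $E$. It has norm at least one, its last $M'$ coordinates are at most $\sqrt{6\delta/M'}$ in absolute value, and $\ip{f_i}{z}=\sqrt{m/n}\,z_i$. Consequently
\[
A_+(F_\sigma)\le\frac mn(\nu+6\delta)\le\frac mn\bigl(r(\alpha)+7\delta\bigr).
\]
If $\alpha\le2$, then $\nu=0$, so $\sigma_iz_i\le0$ for all $i\le M$. In that case
\[
\cm F_\sigma\le\sqrt{\frac mn}\sqrt{\frac{6\delta}{M'}}\le\sqrt{\frac{12\delta}{n}} .
\]

Finally let $\delta\to0$, each time taking $k$ so large that $\mu\le\exp(-(\log m)^{2/3})$ and $m\ge1/\delta$. This gives an incoherent sequence with the required upper limits. The lower limits follow from Theorem~\ref{thm:above} when $\alpha>2$, and from the existence of a conic signing when $\alpha\le2$.
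\end{proof}

\subsection{A Deterministic Construction for Localized Frames}

The obstruction uses the rapid growth of balls in a tree. If the Gram matrix is localized on an index set of slow growth, a simple deterministic choice of signs works at every redundancy greater than one. The choice is the one in Bang's solution of the plank problem~\cite{Bang}.

\begin{proposition}
Let $F$ be a Parseval frame with $\|f_i\|^2\le1-\eta$, where $\eta>0$. Suppose that, for a metric $d$ on $[m]$ and constants $a>0$, $C\ge1$,
\[
\sum_j|\ip{f_i}{f_j}|\,e^{a\,d(i,j)}\le C\qquad\text{for all }i.
\]
Put $\varepsilon=a\eta/(2C)$ and $V=\max_i\sum_je^{-\varepsilon d(i,j)}$. If no single sign change decreases $\|F\sigma\|$, then $A_+(F_\sigma)\ge(1+4V^2/\eta^2)^{-1}$.
\end{proposition}

\begin{proof}
Let $Q=I-F_\sigma^\top F_\sigma$, the projection onto $\ker F_\sigma$. The hypothesis on $\sigma$ says that $\sum_{j\ne i}Q_{ij}\ge0$. Every row sum of $Q$ is therefore at least $\eta$. Given $y$, put $w_i=\sum_je^{-\varepsilon d(i,j)}|\ip{f_j}{y}|$. Then $\|w\|\le V\|y\|$ by Schur's test, and
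\[
|w_j-w_i|\le(e^{\varepsilon d(i,j)}-1)w_i\le\frac\varepsilon a\,e^{a\,d(i,j)}w_i .
\]
It follows that $(Qw)_i\ge\eta w_i/2\ge\eta|\ip{f_i}{y}|/2$. Thus $c=F_\sigma^\top y+(2/\eta)Qw$ is non-negative, $F_\sigma c=y$, and $\|c\|^2\le(1+4V^2/\eta^2)\|y\|^2$. Apply Lemma~\ref{lem:dual}.
\end{proof}

For frames indexed by a subset of a lattice of fixed dimension, $V$ is bounded independently of $m$.

Two questions are not settled here. We do not know whether every unit norm tight frame of redundancy $\alpha>2$, with no assumption on coherence or localization, has a signing with $A_+\ge c(\alpha)>0$. Theorem~\ref{thm:below} shows that two could not be lowered in such a statement. Also, for $\alpha>2$ we have determined the exact guarantee for $A_+$, but only the order of the guarantee for the cosine measure.

\appendix

\section{Proof of Lemma~\ref{lem:edge}}\label{app}

We start with the same weight on every vector and decide, one vector at a time, whether to erase it. As in the barrier method~\cite{BSS,SV}, we follow a resolvent. The weights are chosen so that this resolvent is a martingale.

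\medskip\noindent\textbf{Step 1: parameters.}
Put
\[
s=\sqrt{\beta(1-\beta)},\qquad w=\frac{s-\beta}{2s},\qquad u_*=\frac{2s}{s^2-\beta^2}.
\]
Then $1/w=(s+\beta)u_*$, $1/(1-w)=(s-\beta)u_*$, and $w-1/u_*=1/2-s$. Hence $u=1/(w-\lambda)$ lies in $(0,u_*)$. Let $a=1/(su_*)$, and fix $b>a$ so close to $a$ that
\[
\frac1a+\beta u<\frac1w,\qquad \frac1b-\beta u>\frac1{1-w},\qquad bsu<1 .
\]
Let $p$ be the least even integer with $p\ge\sqrt{\log m}$, and put $\kappa=1/(2bp)$. For large $m$,
\begin{equation}\label{eq:param}
\frac1a+\beta u+\kappa\le\frac1w,\qquad
\frac1b-\beta u-\kappa\ge\frac1{1-w},\qquad
b^2(s^2u^2+\kappa)\le(1-b\kappa)^2 .
\end{equation}
Fix $\delta>0$ with $(1-\delta)b/(a+b)>1/2$.

\medskip\noindent\textbf{Step 2: the process.}
Start with $R=[m]$ and $G=uI=(\sum_iwf_if_i^\top-\lambda I)^{-1}$. Repeat the following $\lfloor(1-\delta)m\rfloor$ times. Remove a uniformly random index $i$ from $R$. Independently, take $\xi=a$ with probability $b/(a+b)$ and $\xi=-b$ otherwise, so that $\E\xi=0$. Replace $G$ by
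\[
G'=G+\xi\,Gf_if_i^\top G .
\]
Call $i$ \emph{erased} if $\xi=a$.

For $j,k\in R$, put $X_{jk}=\ip{Gf_j}{f_k}-u\|f_j\|^2\mathbf1_{\{j=k\}}$. We also follow a symmetric matrix $W$ indexed by $R$, initially equal to $X^2$. For $j,k\in R\setminus\{i\}$ the updates are
\[
X'_{jk}=X_{jk}+\xi X_{ji}X_{ik},
\qquad
W'_{jk}=W_{jk}+\xi(X_{ji}W_{ik}+W_{ji}X_{ik}).
\]
Let $Y$ be $W$ minus its initial diagonal. It obeys the same update as $W$. Since $P=F^\top F$ is a projection, initially
\[
W_{jj}=u^2P_{jj}(1-P_{jj})\le s^2u^2,
\qquad
W_{jk}=u^2P_{jk}(1-P_{jj}-P_{kk})\quad(j\ne k).
\]
So all initial entries of $X$ and $Y$ are at most $C\mu$ in absolute value, where $C=\max(u,u^2)$. Call a state \emph{regular} if all entries of $X$ and $Y$ are at most $\kappa$ in absolute value. The initial state is regular for large $m$.

We claim that a step from a regular state preserves $W\succeq X^2$. Let $x=(X_{ji})_{j\in R\setminus\{i\}}$ and $L=[\,I\ \ \xi x\,]$, with the last column indexed by $i$. Then
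\[
LX=[\,X'\ \ (1+\xi X_{ii})x\,],
\qquad
LWL^\top=W'+\xi^2W_{ii}\,xx^\top .
\]
Therefore
\[
W'-X'^2=L(W-X^2)L^\top+\bigl((1+\xi X_{ii})^2-\xi^2W_{ii}\bigr)xx^\top ,
\]
and the last coefficient is non-negative by~\eqref{eq:param}. This proves the claim. As long as all states have been regular, we thus have
\begin{equation}\label{eq:rows}
\sum_{k\in R}X_{jk}^2\le W_{jj}\le b^{-2}\qquad(j\in R).
\end{equation}

\medskip\noindent\textbf{Step 3: all states are regular with high probability.}
Let $\Psi=\sum_{j,k\in R}(X_{jk}^p+Y_{jk}^p)$, frozen at the first state that is not regular. Consider a step taken before that time, and let $Z$ be $X$ or $Y$. Given $i$, the increment of $Z_{jk}$ has mean zero and absolute value at most $b(|X_{ji}Z_{ik}|+|X_{ik}Z_{ji}|)$. Expand the $p$th power, and use
\[
|z|^{p-l}|z'|^l\le z^p+z'^p,
\qquad
\sum_{l=2}^p\binom pl t^l\le p^2t^2\quad(0\le t\le1/p),
\]
with $t=2b|X_{ji}|$ and $t=2b|X_{ik}|$. This gives
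\[
\E_\xi(Z'_{jk})^p\le Z_{jk}^p+2b^2p^2\Bigl(X_{ji}^2(Z_{jk}^p+Z_{ik}^p)+X_{ik}^2(Z_{jk}^p+Z_{ji}^p)\Bigr).
\]
Sum over $j,k$ and average over $i\in R$. By~\eqref{eq:rows}, the conditional expectation of $\Psi$ grows by a factor of at most $1+8p^2/|R|$. Since $|R|\ge\delta m$, the final value satisfies
\[
\E\Psi\le2m^2(C\mu)^pe^{8p^2/\delta}.
\]
If some state is not regular, the final value exceeds $\kappa^p$. By Markov's inequality, the probability of this is at most
\[
2m^2(C\mu/\kappa)^pe^{8p^2/\delta}=\exp\bigl(O(\log m)-p\log(1/\mu)\bigr),
\]
which tends to zero by~\eqref{eq:incoherent}.

\medskip\noindent\textbf{Step 4: conclusion.}
Suppose that all states are regular. At each step, $\tau=\ip{Gf_i}{f_i}\le\beta u+\kappa$. If $G\succ0$, then $1+\xi\tau>0$ by~\eqref{eq:param}. Hence $G'\succ0$, and the Sherman--Morrison formula gives
\[
G'^{-1}=G^{-1}-\frac{\xi}{1+\xi\tau}f_if_i^\top .
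\]
By~\eqref{eq:param}, an erased vector receives the weight $w-1/(1/a+\tau)\le0$. Any other chosen vector receives the weight $w+1/(1/b-\tau)\le1$. The vectors never chosen keep the weight $w<1$. If $\Delta$ is the erased set, it follows that
\[
\sum_{i\notin\Delta}f_if_i^\top-\lambda I\succeq G^{-1}\succ0 .
\]

Given its size, $\Delta$ is uniformly distributed, and $|\Delta|/m\to(1-\delta)b/(a+b)>1/2$ in probability. We can therefore couple it with $T$ so that $[m]\setminus\Delta\subseteq T$ with probability tending to one. If this inclusion holds and all states are regular, then $A(F_T)>\lambda$. \qed

\end{document}
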